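\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\fk}{\mathbf{f}_k}
\newcommand{\Dk}{\mathcal{D}_k}
\newcommand{\fagg}{\hat f_{\mathrm{agg}}}
\newcommand{\qed}{\hfill$\square$}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large\bf Fixed bandwidths suffice for combined density estimation
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cholaquidis, Fraiman, Ghattas and Kalemkerian combine several density estimators by counting
observations near their common level sets. Their theory requires the combined estimators to be
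consistent. We ask what happens for Gaussian kernel estimators whose bandwidths never shrink. We prove
that $d+1$ bandwidths, drawn once at random, give an $L^1$-consistent estimator of every density on
$\R^d$, and that no choice of $d$ bandwidths does. The rate depends on an integer $r\le d$, the heat
rank of the density. For a $\beta$-H\"older density with $\beta>1/2$, a radius chosen without
knowledge of $r$ (and an extrapolation if $\beta>2$) gives mean squared error
$O(n^{-2\beta/(2\beta+r)})$ at almost every point. No estimator has a better exponent. Unknown
rotational symmetries lower $r$, and $r$ can equal $2$ in every dimension without any continuous
symmetry. We also obtain a central limit theorem in which both subsamples grow together.
\end{abstract}

\section{Introduction}

The non-linear aggregation method of \cite{cfgk} starts from density estimators $f_1,\dots,f_M$, which
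we call pilots, computed on one part of the sample. To estimate $f(x)$, it takes the set of points at
which every pilot is within $\epsilon$ of its value at $x$, and divides the proportion of the remaining
observations in this set by its volume. The motivation is that the problem would be one-dimensional if
the level sets of $f$ were known. Accordingly, the consistency and the asymptotic normality proved in
that paper assume that the pilots converge to $f$. Building such pilots is, however, the
$d$-dimensional problem that one hoped to avoid.

Do the pilots have to be consistent at all? We study Gaussian kernel estimators with \emph{fixed}
bandwidths. They converge at the rate $n^{-1/2}$, but to the wrong functions. We obtain two answers.
\begin{itemize}
\item[1)] With $M=d+1$ bandwidths drawn at random, the combined estimator is $L^1$-consistent for
every density on $\R^d$. The number $d+1$ is exact: there is a smooth density for which all choices of
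$d$ bandwidths fail, whatever rule is used to combine the pilots.
\item[2)] Fixed bandwidths do produce a reduction of dimension. Let $r$ be the largest dimension of the
space spanned, at one point, by the gradients of all the Gaussian smoothings of $f$. Then $r+1$ pilots
suffice, and for smooth $f$ fewer than $r$ do not. On an open set of full measure the estimator has the
rate and the limit law of an $r$-dimensional problem. We have $r=1$ for spherical densities, $r\le J$
for mixtures of $J$ spherical densities, and $r=2$ for densities such as $g(\|x\|)(1+x^\top\Sigma x)$.
The estimator is told none of this.
\end{itemize}

Linear and convex aggregates (\cite{rt:07}, \cite{be:17}) cannot behave in this way. Indeed, no linear
combination of finitely many Gaussian smoothings of $f$ equals $f$, as one sees from the Fourier
transforms near the origin. Aggregation by consensus goes back to \cite{mo:99} and \cite{biau:16}. The
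oracle inequality of the latter bounds the risk by that of the best pilot plus a remainder, and such a
bound cannot tend to zero here. In regression and classification, \cite{fm:19} obtain consistency from
inconsistent pilots by adding the Euclidean distance between inputs to the consensus condition. Their
neighbourhoods are therefore local in $\R^d$. We keep the original neighbourhoods, and the faster rates
come from the fact that they need not be local.

One-dimensional rates are known when the contours are assumed to have a given form; see \cite{stute},
\cite{flm:97} and \cite{xs:21}. \cite{ch:03} reduce the variance by averaging along pieces of estimated
contours. In regression, \cite{ca:24} adapt to an unknown symmetry by searching over subgroups, and
\cite{so:26} give an efficient method for finite groups. \cite{bb:14} adapt to composite structures by
model selection. Our estimator searches over no family of structures, and it also gains on densities to
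which no continuous group applies. On the other hand, several of these works give bounds that are
uniform over a class, whereas our constants depend on $f$. We show that for the heat rank this
dependence is unavoidable.

That finitely many generic members of an analytic family separate the same points as the whole family
is a known principle; see \cite{so:02} and the finite witness theorem of \cite{am:23}. The drop from
$2d+1$ to $d+1$ functions when a null set is discarded also occurs in the probabilistic Takens theorem
of \cite{bgs:20}. Our Proposition \ref{generic} is a statement of this type. We prove it directly,
because we need $r$ in place of $d$, together with a local description of the common level sets.

Section \ref{notat} fixes the notation and defines the heat rank. Section \ref{comb} contains the
results on consistency, rates, asymptotic normality and optimality. Section \ref{models} computes the
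rank in several models. All proofs are in the Appendix.

\section{Notation}\label{notat}

We write $\mu$ for Lebesgue measure, $\|\cdot\|$ and $|\cdot|_\infty$ for the Euclidean and maximum
norms, and $\mathcal B(x,s)$ for an open Euclidean ball. For $\beta>0$ and $q=\lceil\beta\rceil$, a
function is $C^\beta$ if its derivatives up to order $q-1$ are bounded and those of order $q-1$ are
H\"older with exponent $\beta-q+1$. The letters $c,C$ denote positive constants that may change from
line to line. They never depend on the sample, on its size or on $\epsilon$.

Let $X$ have an arbitrary density $f$ on $\R^d$. Let $\phi_t$ be the $N(0,tI_d)$ density and
$u_t=f*\phi_t$. The function $(x,t)\mapsto u_t(x)$ is positive and real analytic on
$\R^d\times(0,\infty)$, and each $u_t$ vanishes at infinity. We use the version
\begin{equation}\label{version}
f(x)=\liminf_{j\to\infty}u_{1/j}(x),
\end{equation}
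which agrees with any other version almost everywhere and at the continuity points of the latter.
The \emph{heat rank} of $f$ is
\[
r=r(f)=\max_{x\in\R^d}\dim V_x,\qquad V_x=\mathrm{span}\{\nabla u_t(x):t>0\}.
\]
Clearly $1\le r\le d$. By analyticity, the maximum is attained on an open set of full measure.
Since $(2\pi t)^{d/2}u_t(x)=\E\exp(-\|X-x\|^2/2t)$, one can think of $r$ as the number of parameters on
which the law of $\|X-x\|$ depends as $x$ varies.

\section{The combined estimator}\label{comb}

An iid sample from $f$ is divided into $\Dk=\{X_1,\dots,X_k\}$ and
$\mathcal E_l=\{X_{k+1},\dots,X_n\}$, where $l=n-k$. Fix $\bt=(t_1,\dots,t_M)\in(0,\infty)^M$, not
depending on $n$. The pilots are the kernel estimators with bandwidths $\sqrt{t_m}$,
\[
f_m(x)=\frac1k\sum_{i=1}^k\phi_{t_m}(x-X_i).
\]
We put $\fk=(f_1,\dots,f_M)$ and $\bu=\E\,\fk=(u_{t_1},\dots,u_{t_M})$. The estimator of \cite{cfgk} is
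\begin{equation}\label{agg}
\fagg(x)=\frac{\sum_{j=1}^l\ind_{B(\epsilon,x)}(X_{k+j})}{l\,\mu(B(\epsilon,x))},\qquad
B(\epsilon,x)=\{y:|\fk(y)-\fk(x)|_\infty<\epsilon\}.
\end{equation}
A ratio with infinite denominator is set to $0$. The pilots have a Lipschitz constant that depends only
on $\bt$ and $d$, so that always
\begin{equation}\label{crude}
\mu(B(\epsilon,x))\ge c\,\epsilon^d .
\end{equation}

\subsection{A smoothed approach}

To exploit more than two derivatives we use a variant of the smoothed estimator of \cite{cfgk}. Let
$K:\R\to[0,1]$ be $C^\infty$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Put
$\mathcal K(z)=\prod_{m=1}^MK(z_m)$ and
\[
\tilde f_\epsilon(x)=\frac{l^{-1}\sum_{j=1}^l\mathcal K\big((\fk(X_{k+j})-\fk(x))/\epsilon\big)}
{\int\mathcal K\big((\fk(y)-\fk(x))/\epsilon\big)\,dy}.
\]
Given $\beta>0$ and $q=\lceil\beta\rceil$, define
\begin{equation}\label{bar}
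\bar f_\epsilon=\fagg\quad\text{if }\beta\le2,\qquad\qquad
\bar f_\epsilon=\sum_{j=1}^q(-1)^{j-1}\binom qj\tilde f_{j\epsilon}\quad\text{if }\beta>2 .
\end{equation}
The second formula is Richardson extrapolation, used for kernel estimators by \cite{ss:77}. Its
coefficients do not involve the dimension, which matters because $r$ is unknown.

\subsection{Consistency}

\subsubsection{Assumptions}

We call $\bt$ \emph{admissible} for $f$ if $M\ge r$ and the following two conditions hold.
\begin{itemize}
\item[H1] The derivative of $A=(u_{t_1},\dots,u_{t_r}):\R^d\to\R^r$ has rank $r$ at some point.
\item[H2] For almost every $x$, each $y$ with $\bu(y)=\bu(x)$ satisfies $u_t(y)=u_t(x)$ for all $t>0$.
\end{itemize}
These conditions place no restriction on the density.

\begin{prop}\label{generic}
Let $f$ be any density and $M\ge r(f)+1$. If $t_1,\dots,t_M$ are independent and have atomless
distributions on $(0,\infty)$, then $\bt$ is admissible for $f$ with probability one.
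\end{prop}

The next lemma shows that, off a closed null set, $\bu$ carries exactly $r$ smooth coordinates, and that
$f$ is a function of them.

\begin{lem}\label{chart}
Let $\bt$ be admissible. There is an open set $\Omega=\Omega(f,\bt)$ with $\mu(\Omega^c)=0$ such that,
for each $x_0\in\Omega$, there are an open set $W\ni x_0$, an open ball $Q\subset\R^r$, an analytic
function $v$ on $Q\times(0,\infty)$ and a number $\eta>0$ with the following properties.
\begin{itemize}
\item[(i)] $A:W\to Q$ is a submersion, and it maps $\mu|_W$ to a measure with a smooth positive density
$\rho$ on $Q$.
\item[(ii)] $u_t(y)=v(A(y),t)$ for all $y\in W$ and $t>0$.
\item[(iii)] Every $y\in\R^d$ with $|\bu(y)-\bu(x_0)|_\infty<\eta$ belongs to $W$.
\end{itemize}
Moreover, $f=G\circ\bu$ on $\Omega$ for a Borel function $G$.
\end{lem}

\begin{theo}\label{cons}
Let $f$ be any density and let $\bt$ be admissible. If $k\to\infty$, $\epsilon\to0$ and
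$l\epsilon^d\to\infty$ as $n\to\infty$, then $\E\|\fagg-f\|_1\to0$. If also $l/\log n\to\infty$, then
$\|\fagg-f\|_1\to0$ almost surely.
\end{theo}

Since $r\le d$, Proposition \ref{generic} and Theorem \ref{cons} give the following.

\begin{cor}
Draw $d+1$ bandwidths from an atomless distribution, independently of each other and of the data, and
keep them fixed. With $k,l,\epsilon$ as in Theorem \ref{cons}, $\fagg$ is $L^1$-consistent for every
density on $\R^d$.
\end{cor}

The estimator \eqref{agg} has the form $g\circ\fk$ with a data-dependent $g$. The lower bounds below hold
for all rules of this form, even those that know $f$. Let
\[
\Delta_k=\inf\{\|g\circ\fk-f\|_1:\ g:\R^M\to\R\text{ Borel}\}.
\]

\begin{theo}\label{sharp}
(a) There is a compactly supported $C^\infty$ density on $\R^d$ such that $\liminf_k\Delta_k>0$ almost
surely, for every $M\le d$ and every $\bt\in(0,\infty)^M$.

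(b) Let $f$ be any continuously differentiable density and $M<r(f)$. If $t_1,\dots,t_M$ are independent
with atomless distributions, then for almost every $\bt$ we have $\liminf_k\Delta_k>0$ almost surely.
\end{theo}

\begin{rem}\rm
Thus a smooth density needs either $r$ or $r+1$ random bandwidths, and both cases occur. The density in
(a) needs $d+1$. If $f$ is spherical and non-increasing along rays, then each $u_t$ is strictly
decreasing along rays, so any single bandwidth is admissible.
\end{rem}

\subsection{Rates of convergence}

The volume of $B(\epsilon,x)$ can be computed from $\Dk$. This allows us to balance bias and variance
without knowing $r$. Set
\begin{equation}\label{radius}
\hat\epsilon=\hat\epsilon(x)=\inf\{\epsilon\ge1/l:\ l\,\epsilon^{2\beta}\mu(B(\epsilon,x))\ge1\}.
\end{equation}

\begin{theo}\label{rate}
Let $\bt$ be admissible, $k=\lfloor n/2\rfloor$ and $2\beta+r>2$. Let $F\subset\Omega$ be compact, and
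suppose that $f$ is $C^\beta$ on a neighbourhood of $F$. Then, for all $n\geq 2$,
\[
\sup_{x\in F}\E\big|\bar f_{\hat\epsilon}(x)-f(x)\big|^2\le C\,n^{-2\beta/(2\beta+r)} .
\]
\end{theo}

The condition $2\beta+r>2$ excludes only the case $r=1$, $\beta\le1/2$. For $\beta\le2$ the theorem
concerns the original estimator \eqref{agg}. No tail or moment condition is needed.

\subsection{A central limit theorem}

In the central limit theorem of \cite{cfgk}, $k$ is sent to infinity before $l$, so the error of the
pilots plays no role. With fixed bandwidths the two subsamples may have the same size.

\begin{theo}\label{clt}
Let $\bt$ be admissible and $x\in\Omega$. Suppose that $f(x)>0$ and that $f$ is $C^\beta$ near $x$, with
$\beta\le2$. Let $\epsilon$ be deterministic or a function of $\Dk$, and assume that, in probability,
\[
k\epsilon^2\to\infty,\qquad l\epsilon^r\to\infty,\qquad l\epsilon^{r+2\beta}\to0,\qquad
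l\epsilon^r/k\to0 .
\]
Then $\mu(B(\epsilon,x))/\epsilon^r$ converges in probability to a constant $\kappa(x)\in(0,\infty)$, and
\[
\sqrt{l\,\mu(B(\epsilon,x))}\,\big[\fagg(x)-f(x)\big]\stackrel{d}{\longrightarrow}N(0,f(x)).
\]
The four conditions hold if $k=\lfloor n/2\rfloor$ and $\epsilon$ is given by \eqref{radius} with an
exponent $\beta'\in(0,\beta)$ in place of $\beta$, provided that $2\beta'+r>2$.
\end{theo}

\begin{rem}\rm
The proof uses the pilots only through the bound $\sup_x|\fk(x)-\bu(x)|_\infty=O_P(k^{-1/2})$. Suppose
that $\E\|X\|^4<\infty$. Let $\Sigma$ be the covariance matrix of $X$ and $\hat\Sigma$ that of $\Dk$. The
same bound then holds for pilots with kernels $N(0,t_m\hat\Sigma)$, if $\bu$ is defined with the kernels
$N(0,t_m\Sigma)$. Hence Theorem \ref{clt} holds for these pilots, with rank and admissibility referring
to the density of $\Sigma^{-1/2}X$. Elliptical densities then have rank one.
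\end{rem}

\subsection{Optimality}

In Theorem \ref{rate} both $\Omega$ and $C$ depend on $f$, so a minimax bound would not show that the
rate is optimal. Part (a) below is a lower bound at a single density. It holds on a dense subset of a
ball, which meets every open set of full measure. Part (b) shows that, for $d\ge5$, no estimator attains
the rate of rank two uniformly, even after a set of small measure is discarded.

\begin{theo}\label{lower}
Let $\beta>0$ and let $(\check f_n)$ be any sequence of estimators.

(a) Let $1\le r\le d$ and $0<\gamma_n=o(n^{-2\beta/(2\beta+r)})$. There is a compactly supported
$C^\beta$ density $f$ of heat rank at most $r$ such that
\[
\limsup_n\gamma_n^{-1}\,\E|\check f_n(x)-f(x)|^2=\infty
\]
for all $x$ in a dense subset of $\mathcal B(0,1)$.

(b) Let $d\ge3$. There are $L,c>0$, depending only on $d$ and $\beta$, such that
\[
\sup_f\PP_f\Big(\mu\Big\{x:|\check f_n(x)-f(x)|\ge\frac{c\,n^{-\beta/(2\beta+d-2)}}{\sqrt{\log n}}\Big\}
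\ge c\Big)\longrightarrow1,
\]
where the supremum is over densities with $r(f)\le2$ and $\|f\|_{C^\beta}\le L$.
\end{theo}

\section{Models with small heat rank}\label{models}

\begin{prop}\label{rank}
\begin{itemize}
\item[(a)] If $f$ is invariant under a compact group of isometries that has an orbit of dimension $s$,
then $r(f)\le d-s$.
\item[(b)] The rank of a finite mixture is at most the sum of the ranks of its components.
\item[(c)] Let $f(x)=g_0(\|x\|)+\sum_{j=1}^JP_j(x)g_j(\|x\|)$, where the $P_j$ are homogeneous harmonic
polynomials and each term is integrable. Then $r(f)\le J+1$.
\item[(d)] For $d\ge2$, $r(f)=1$ if and only if $f$ is spherical about some point.
\end{itemize}
\end{prop}

Part (d) identifies the densities for which the problem becomes one-dimensional. It is a form of the
symmetry theorems for heat flows with time-invariant level surfaces (\cite{al:90}, \cite{sa:99}). We
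include a short proof that needs only $f\in L^1$. Here are some examples.
\begin{itemize}
\item[1] The four-dimensional normal density simulated by \cite{cfgk} has $\sigma_1=\sigma_4\ne
\sigma_2=\sigma_3$. It has rank $2$, by (a) and (d).
\item[2] A mixture of $J$ spherical densities, with arbitrary centres and profiles, has rank at most $J$.
\item[3] Let $f(x)=g(\|x\|)(1+x^\top\Sigma x)$, where $d\ge2$ and $\Sigma$ is positive definite with
distinct eigenvalues. Only finitely many isometries preserve $f$. Yet $x^\top\Sigma x$ is a harmonic
polynomial plus a multiple of $\|x\|^2$, so $r=2$. For $\beta=2$, Theorem \ref{rate} gives the rate
$n^{-2/3}$ with three pilots in every dimension. The usual kernel rate is $n^{-4/(d+4)}$.
\item[4] Let $f(x)=P(x)g(\|x\|)$, where $P$ is a polynomial of degree $D$ and
$(1+\|x\|)^Dg(\|x\|)$ is integrable. The homogeneous part of degree $i$ of $P$ has at most
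$\lceil i/2\rceil$ non-constant harmonic components. Hence $r\le1+\lfloor(D+1)^2/4\rfloor$, whatever
$d$ is.
\end{itemize}

\section{Final Remarks}
\begin{itemize}
\item[1)] The pilots only have to tell which points may be pooled. The values of $f$ are supplied by the
second subsample, and no deconvolution takes place.
\item[2)] The choice of kernel matters. If the diameter of the support is smaller than every bandwidth,
Epanechnikov pilots are, on the support, functions of the distance to the mean of $\Dk$. No number of
them can then recover a general density.
\item[3)] The exceptional set of bandwidths in Proposition \ref{generic} may depend on $f$. We do not
know whether one deterministic finite set of bandwidths works for all densities.
\item[4)] The rates are local. We claim no rate for the error integrated up to the boundary of $\Omega$.
We have also taken $\beta$ as known and the volumes as computed exactly, and we have not studied
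finite-sample performance.
\end{itemize}

\section{Appendix}

\noindent\textit{Proof of Proposition \ref{generic} and Lemma \ref{chart}}

\emph{Step 1: consequences of H1.} Assume H1. The critical set of $A$ lies in the zero set of a non-zero
analytic function, so it is null. Off this set $A$ is locally a projection, so preimages of null sets
are null. The map $A:\R^d\to(0,\infty)^r$ is proper, because $u_{t_1}$ vanishes at infinity. Hence the
set $\mathcal R$ of regular values attained by $A$ is open. By Sard's theorem, $A^{-1}(\mathcal R)$ has
full measure.

A proper submersion is a locally trivial fibration (Ehresmann's theorem). We can therefore cover
$\mathcal R$ by countably many open balls $Q\subset\mathcal R$ with the following property. The set
$A^{-1}(Q)$ has finitely many components $W_i$, and each $W_i$ is diffeomorphic to $Q\times\Gamma_i$,
with $\Gamma_i$ a compact connected manifold and with $A$ corresponding to the first projection.
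Integrating the Jacobian over $\Gamma_i$ shows that $A$ maps $\mu|_{W_i}$ to a measure with a smooth
positive density on $Q$.

At $y\in W_i$ the vectors $\nabla u_{t_1}(y),\dots,\nabla u_{t_r}(y)$ are independent. By the definition
of $r$ they span $V_y$. So every $u_t$ is constant on the connected fibres of $A|_{W_i}$, that is,
\begin{equation}\label{vi}
u_t(y)=v_i(A(y),t),\qquad y\in W_i,\ t>0 .
\end{equation}
The function $v_i$ is analytic on $Q\times(0,\infty)$, because $A$ has local analytic sections. The balls
$Q$ and the functions $v_i$ depend only on $f$ and $t_1,\dots,t_r$. Put
$\Phi_i(a)=(v_i(a,t_1),\dots,v_i(a,t_M))$ and consider the condition
\begin{equation}\label{star}
\text{for all }Q,i,j:\qquad v_i\not\equiv v_j\ \Longrightarrow\ \Phi_i\not\equiv\Phi_j .
\end{equation}

\emph{Step 2: H2 implies \eqref{star}.} Suppose that $v_i\not\equiv v_j$ and $\Phi_i\equiv\Phi_j$. The
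points $x\in W_i$ with $v_i(A(x),\cdot)\not\equiv v_j(A(x),\cdot)$ form a non-empty open set. For each of
them, any $y\in W_j$ with $A(y)=A(x)$ violates H2.

\emph{Step 3: \eqref{star} implies Lemma \ref{chart} and H2.} Let $\Omega$ be the set of all $x_0$ for
which (i)--(iii) hold with some $W,Q,v,\eta$. It is open, since the same $W,Q,v$ and $\eta/2$ work for
nearby points. By \eqref{star} and analyticity, the set
\[
Z_Q=\bigcup_{v_i\not\equiv v_j}\{a\in Q:\Phi_i(a)=\Phi_j(a)\}
\]
is null. So almost every $x_0$ lies in some $W_i\subset A^{-1}(Q)$ with $a_0=A(x_0)\notin Z_Q$. For such
a point let $v=v_i$, and let $W$ be the union of the $W_j$ with $v_j\equiv v_i$. Then (i) and (ii) hold.

If $|\bu(y)-\bu(x_0)|_\infty<\eta$ with $\eta$ small, then $|A(y)-a_0|_\infty<\eta$. Hence $y$ lies in
some $W_j$, and $|\Phi_j(A(y))-\Phi_i(a_0)|_\infty<\eta$. There are finitely many $j$, and the $\Phi_j$
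are continuous. So for small $\eta$ this forces $\Phi_j(a_0)=\Phi_i(a_0)$, and then $v_j\equiv v_i$. This
proves (iii), and $\mu(\Omega^c)=0$.

By (ii) and (iii), the implication in H2 holds at every $x\in\Omega$. Moreover $u_t=G_t\circ\bu$ on
$\Omega$, where $G_t$ is continuous on the $\sigma$-compact set $\bu(\Omega)$; locally,
$G_t(z)=v((z_1,\dots,z_r),t)$. By \eqref{version}, we can take $G=\liminf_jG_{1/j}$ on $\bu(\Omega)$ and
$G=0$ elsewhere. Steps 1--3 prove Lemma \ref{chart}.

\emph{Step 4: random bandwidths.} The admissible $\bt$ form a Borel set. Indeed, H1 is an open
condition. The set of $(\bt,x,y,t)$ with $\bu(x)=\bu(y)$ and $u_t(x)\ne u_t(y)$ is $\sigma$-compact, and
so is its projection on $(\bt,x)$. Condition H2 says that the section of this projection at $\bt$ is
null. We may thus condition on the bandwidths one at a time.

Fix $x_*$ with $\dim V_{x_*}=r$. If a subspace $V$ does not contain $V_{x_*}$, then
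\begin{equation}\label{count}
\{t>0:\nabla u_t(x_*)\in V\}\quad\text{is countable,}
\end{equation}
since it lies in the zero set of a non-zero analytic function of $t$. Applying this $r$ times shows that
H1 holds almost surely. Now condition on $t_1,\dots,t_r$. For each $Q,i,j$ with $v_i\not\equiv v_j$, pick
$a\in Q$ with $v_i(a,\cdot)\not\equiv v_j(a,\cdot)$. These two functions agree at countably many points.
Almost surely $t_{r+1}$ avoids these points for all $Q,i,j$. Then \eqref{star} holds, and H2 follows from
Step 3. \qed

\bigskip
The remaining proofs use the following standard bound on the pilots. Put
\[
\delta_k=\sup_x|\fk(x)-\bu(x)|_\infty,\qquad
\delta_k'=\max_m\sup_x\|\nabla f_m(x)-\nabla u_{t_m}(x)\|.
\]

\begin{lem}\label{pilot}
For all $s>0$, $\PP(\delta_k+\delta_k'>s)\le Ce^{-cks^2}$. In particular $\E\delta_k^2\le C/k$, and
$\delta_k+\delta_k'\to0$ almost surely.
\end{lem}

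\noindent\textit{Proof.} Let $\varphi$ be the characteristic function of $X$ and $\varphi_k$ the
empirical one. By Fourier inversion,
\[
\delta_k+\delta_k'\le C\sum_m\int(1+\|\xi\|)\,|\varphi_k(\xi)-\varphi(\xi)|\,e^{-t_m\|\xi\|^2/2}d\xi .
\]
The right-hand side has expectation at most $Ck^{-1/2}$. Changing one observation changes
$\delta_k+\delta_k'$ by at most $C/k$, so McDiarmid's inequality gives the tail bound. \qed

\bigskip
\noindent\textit{Proof of Theorem \ref{cons}}

We condition on $\Dk$, and we may assume that $\delta_k\to0$. For a finite signed measure $\nu$ let
$S\nu(x)=\nu(B(\epsilon,x))/\mu(B(\epsilon,x))$, and identify integrable functions with measures. Then
$\fagg=SP_l$, where $P_l$ is the empirical measure of $\mathcal E_l$.

We start with the covering argument of \cite{dw:80}. Split $B(\epsilon,y)$ into $2^M$ parts, according
to which of the differences $f_m(x)-f_m(y)$ are negative. Each part is contained in $B(\epsilon,x)$ for
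each of its points $x$. So the integral of $1/\mu(B(\epsilon,x))$ over each part is at most $1$. Since
$y\in B(\epsilon,x)$ if and only if $x\in B(\epsilon,y)$, Fubini's theorem gives
\begin{equation}\label{cover}
\|S\nu\|_1\le2^M|\nu|(\R^d).
\end{equation}
Note also that $|\bu(y)-\bu(x)|_\infty<\epsilon+2\delta_k$ for $y\in B(\epsilon,x)$, and that
$D_\tau=\{u_{t_1}\ge\tau\}$ has measure at most $1/\tau$. Fix $\alpha>0$.

\emph{Bias.} Since $\bu$ is proper, the image of $\mu$ under $\bu$ is a Radon measure on $(0,\infty)^M$.
The function $G$ of Lemma \ref{chart} is integrable for this measure. Hence there is a continuous $G_0$,
with compact support in $(0,\infty)^M$, such that $h=G_0\circ\bu$ satisfies $\|f-h\|_1<\alpha$. Let $w$ be
the modulus of continuity of $G_0$. Choose $\tau>0$ such that $h=0$ outside $D_{3\tau}$ and
$\PP(X\notin D_{2\tau})<\alpha$. Let $n$ be so large that $\epsilon+2\delta_k<\tau$.

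Outside $D_{2\tau}$ we have $Sh=h=0$. For $x\in D_{2\tau}$ the set $B(\epsilon,x)\subset D_\tau$ has finite
measure, and $|Sh(x)-h(x)|\le w(\epsilon+2\delta_k)$. By \eqref{cover},
\[
\|Sf-f\|_1\le(2^M+1)\alpha+w(\epsilon+2\delta_k)/(2\tau).
\]

\emph{Variation.} Write $P_l-f=\nu_1+\nu_2$, where $\nu_1$ is the restriction to $D_{2\tau}$. By
\eqref{cover}, $\E[\|S\nu_2\|_1|\Dk]\le2^{M+1}\alpha$. The function $S\nu_1$ vanishes outside $D_\tau$.
Given $\Dk$, it is centred, and by \eqref{crude} its variance at $x$ is at most $C\,Sf(x)/(l\epsilon^d)$.
The Cauchy--Schwarz inequality and \eqref{cover} give
$\E[\|S\nu_1\|_1|\Dk]\le C(\tau l\epsilon^d)^{-1/2}$.

As $\alpha$ is arbitrary, $\E[\|\fagg-f\|_1|\Dk]\to0$ almost surely. This variable is at most $2^M+1$, so
its mean tends to $0$. Finally, by \eqref{cover}, changing one point of $\mathcal E_l$ changes
$\|\fagg-f\|_1$ by at most $2^{M+1}/l$. McDiarmid's inequality, applied given $\Dk$, and the
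Borel--Cantelli lemma give almost sure convergence when $l/\log n\to\infty$. \qed

\bigskip
\noindent\textit{Proof of Theorem \ref{sharp}}

(a) Removing repeated pilots does not change $\Delta_k$, and adding pilots cannot increase it. So we may
assume that $M=d$ and that the $t_m$ are distinct. Let $\psi$ be a $C^\infty$ spherical density,
supported in the closed unit ball, whose maximum is attained only at $0$. With $e_1,\dots,e_d$ the
canonical basis, put
\[
f(x)=\frac1{d+2}\Big(2\psi(x)+\sum_{i=1}^d\psi(x-3ie_i)\Big).
\]
The terms have disjoint supports, so the maximum of $f$ is attained only at $0$.

We first show that $\det D\bu(0)\ne0$. We have $\partial_iu_t(0)=t^{-1}\int y_i\phi_t(y)f(y)dy$. By
symmetry, only the term $\psi(y-3ie_i)$ contributes. Hence
$\partial_iu_t(0)=c_t\int e^{-s/2t}\nu_i(ds)$, where $c_t>0$ and $\nu_i$ is a non-zero positive measure
on $I_i=[(3i-1)^2,(3i+1)^2]$. Therefore
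\[
\det D\bu(0)=\prod_mc_{t_m}\int\det\big[e^{-s_i/2t_m}\big]_{m,i}\ \nu_1(ds_1)\cdots\nu_d(ds_d).
\]
The intervals $I_i$ are disjoint, and a non-trivial sum of $d$ distinct real exponentials has at most
$d-1$ real zeros. So the integrand does not vanish on $\prod_iI_i$. It has constant sign there, and the
claim follows.

By Lemma \ref{pilot} there are a ball $O'$ centred at $0$ and $c>0$ such that, almost surely for large
$k$, the Jacobian $\mathcal J_k=\det D\fk$ has constant sign on $O'$ and $|\mathcal J_k|\ge c$ there.
Choose a ball $O\subset O'$ centred at $0$ with $\gamma=\inf_Of-\sup_{\R^d\setminus O'}f>0$.

Let $z\ne0$ be a regular value of $\fk$. Take an open ball outside which $\|\fk\|<\|z\|$. The Brouwer
degree of $\fk$ on this ball is the same at all points $\lambda z$ with $\lambda\ge1$. It is zero, because
$\fk$ is bounded. So $z$ has as many preimages with $\mathcal J_k>0$ as with $\mathcal J_k<0$. We can
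thus match the preimages in $O$ with distinct preimages outside $O'$. For any $g$, it follows that
\[
\sum_{y\in\fk^{-1}(z)}|g(z)-f(y)|\ \ge\ \gamma\,\#\big(\fk^{-1}(z)\cap O\big).
\]
Integrate in $z$. By Sard's theorem and the area formula,
\[
\int|g\circ\fk-f|\,|\mathcal J_k|\,d\mu\ \ge\ \gamma\int_O|\mathcal J_k|\,d\mu\ \ge\ \gamma c\,\mu(O).
\]
Since $|\mathcal J_k|\le C$ on $\R^d$, this proves (a).

(b) The set where $\dim V_x=r$ is dense, so it contains a point $x_*$ with $\nabla f(x_*)\ne0$. As
$M<r$, \eqref{count} shows that $\nabla f(x_*),\nabla u_{t_1}(x_*),\dots,\nabla u_{t_M}(x_*)$ are
independent for almost every $\bt$. Choose a linear map $\Lambda:\R^d\to\R^{d-M-1}$ such that
$(f,\bu,\Lambda)$ has an invertible derivative at $x_*$. By Lemma \ref{pilot}, $(f,\fk,\Lambda)$ converges
to this map in $C^1$. By the inverse function theorem, for large $k$ it maps a fixed ball
diffeomorphically, with bounded Jacobian, onto a set that contains a fixed cube $I$ of side $s>0$. A
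change of variables gives, for every $g$,
\[
C\|g\circ\fk-f\|_1\ge\int_I|g(z)-w|\,dw\,dz\,dz'\ge s^{d+1}/4 .
\]
This proves (b). \qed

\bigskip
Theorems \ref{rate} and \ref{clt} rest on the following estimates.

\begin{lem}\label{local}
Let $\bt$ be admissible, let $x_0\in\Omega$, and let $f$ be $C^\beta$ near $x_0$. There are a
neighbourhood $O$ of $x_0$, a function $\kappa:O\to(0,\infty)$ and constants $\epsilon_0,c,C$ such that,
whenever $x\in O$, $0<\epsilon\le\epsilon_0$ and $\delta_k\le\epsilon/8$,
\begin{gather}
c\epsilon^r\le\mu(B(\epsilon,x))\le C\epsilon^r,\qquad
|\mu(B(\epsilon,x))-\kappa(x)\epsilon^r|\le C\epsilon^r(\epsilon+\delta_k/\epsilon),\label{vol}\\
\big|\E[\bar f_\epsilon(x)|\Dk]-f(x)\big|\le C(\epsilon^\beta+\delta_k),\qquad
\mathrm{Var}[\bar f_\epsilon(x)|\Dk]\le \frac{C}{l\epsilon^r}.\label{bv}
\end{gather}
\end{lem}

\noindent\textit{Proof.} Take $W,Q,v,\eta,\rho$ from Lemma \ref{chart}. On $W$ we have $\bu=\Phi\circ A$
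and $f=g\circ A$, where $\Phi(a)=(v(a,t_m))_{m\le M}$ and $g(a)=\liminf_jv(a,1/j)$. The first $r$
coordinates of $\Phi(a)$ are $a$. If $\sigma$ is a smooth local section of $A$ through $x_0$, then
$g=f\circ\sigma$. So $g$ is $C^\beta$ on a closed ball $Q'\subset Q$ centred at $A(x_0)$.

Choose $O\subset W$ and $\epsilon_0$ so that, for $x\in O$, we have
$|\bu(x)-\bu(x_0)|_\infty+2\epsilon_0<\eta$ and the cube of half-side $2\epsilon_0$ centred at $a=A(x)$
lies in $Q'$. All constants below are uniform in $x\in O$. Put
\[
T=\{y\in W:|A(y)-a|_\infty<2\epsilon\}.
\]
Since $2\delta_k\le\epsilon/4$, property (iii) gives
\[
\{y\in W:|\Phi(A(y))-\Phi(a)|_\infty<\epsilon/4\}\subset B(\epsilon/2,x)\subset B(\epsilon,x)\subset T .
\]
By (i), and because $\Phi$ is Lipschitz on $Q'$, all four sets have measure between $c\epsilon^r$ and
$C\epsilon^r$. On $T$ we have $f\le C$ and $|f-f(x)|\le C\epsilon^{\min(\beta,1)}$.

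Both $\fagg(x)$ and $\tilde f_\epsilon(x)$ have the form $\int\hat H\,dP_l/\int\hat H\,d\mu$, where
$\hat H$ depends only on $\Dk$ and $\ind_{B(\epsilon/2,x)}\le\hat H\le\ind_T$. Their conditional variance
is therefore at most $C/(l\epsilon^r)$. Their conditional bias is
\[
b(\hat H)=\int\hat H\,(f-f(x))\,d\mu\Big/\int\hat H\,d\mu .
\]

\emph{The indicator weight.} The function $N_a(w)=|D\Phi(a)w|_\infty$ is a norm on $\R^r$, and
$|w|_\infty\le N_a(w)\le C|w|_\infty$. For $y\in T$,
\[
\big|\,|\fk(y)-\fk(x)|_\infty-N_a(A(y)-a)\big|\le2\delta_k+C\epsilon^2 .
\]
Let $B_0=\{y\in W:N_a(A(y)-a)<\epsilon\}\subset T$. By the homogeneity of $N_a$,
\begin{equation}\label{shell}
\mu(B(\epsilon,x)\,\triangle\,B_0)\le C\epsilon^{r-1}(\delta_k+\epsilon^2).
\end{equation}
Moreover
\[
\mu(B_0)=\int_{N_a(w)<\epsilon}\rho(a+w)\,dw=\kappa(x)\epsilon^r+O(\epsilon^{r+1}),\qquad
\kappa(x)=\rho(a)\,\mathrm{vol}\{N_a<1\}.
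\]
This proves \eqref{vol}. If $\beta\le2$, then
\[
\int_{B_0}(f-f(x))\,d\mu=\int_{N_a(w)<\epsilon}\big(g(a+w)-g(a)\big)\rho(a+w)\,dw=O(\epsilon^{r+\beta}).
\]
For $\beta\le1$ this is immediate. For $1<\beta\le2$ the integrand is
$\rho(a)\nabla g(a)\cdot w+O(\epsilon^\beta)$, and the linear term integrates to zero by symmetry. Together
with \eqref{shell}, this gives
\[
|b(\ind_{B(\epsilon,x)})|\le C\epsilon^\beta+C\epsilon^{\min(\beta,1)}(\delta_k/\epsilon+\epsilon)
\le C(\epsilon^\beta+\delta_k),
\]
where we used $\delta_k\le\epsilon$ in the case $\beta<1$. So \eqref{bv} holds for $\beta\le2$.

\emph{The smooth weight.} Let $\beta>2$, let $\hat H$ be the weight of $\tilde f_\epsilon(x)$, and put
$H(y)=\mathcal K((\bu(y)-\bu(x))/\epsilon)$. Both weights vanish outside $T$ and have integral at least
$c\epsilon^r$. Also $|\hat H-H|\le C\delta_k/\epsilon$, and $|f-f(x)|\le C\epsilon$ on $T$. Hence
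$|b(\hat H)-b(H)|\le C\delta_k$.

Let $p_a$ be the Taylor polynomial of degree $q-1$ of $w\mapsto g(a+w)-g(a)$. Substituting
$w=\epsilon z$, we get $b(H)=R_a(\epsilon)+O(\epsilon^\beta)$, where
\[
R_a(\epsilon)=\frac{\int_{[-1,1]^r}\mathcal K(\Psi_a(\epsilon,z))\,p_a(\epsilon z)\,\rho(a+\epsilon z)\,dz}
{\int_{[-1,1]^r}\mathcal K(\Psi_a(\epsilon,z))\,\rho(a+\epsilon z)\,dz},\qquad
\Psi_a(\epsilon,z)=\int_0^1D\Phi(a+s\epsilon z)z\,ds .
\]
The denominator is bounded away from zero. So $R_a$ is smooth on $[0,\epsilon_0]$, with derivatives
bounded uniformly in $a$, and $R_a(0)=0$. The coefficients $c_j=(-1)^{j-1}\binom qj$ satisfy
$\sum_jc_j=1$ and $\sum_jc_jj^i=0$ for $1\le i<q$. Taylor's formula then gives
$\sum_jc_jR_a(j\epsilon)=O(\epsilon^q)$. After replacing $\epsilon_0$ by $\epsilon_0/q$, we obtain
\eqref{bv}. \qed

\bigskip
\noindent\textit{Proof of Theorem \ref{rate}}

By compactness, it suffices to treat $x$ in one neighbourhood $O$ given by Lemma \ref{local}. Since
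$\hat\epsilon\ge1/l$, \eqref{crude} shows that $|\bar f_{\hat\epsilon}(x)|\le Cl^d$ always. In particular
we may assume that $n$ is large.

Let $\epsilon_*=l^{-1/(2\beta+r)}$. With the constants $c,C$ of \eqref{vol}, choose $c_1<c_2$ such that
$Cc_1^{2\beta+r}<1\le c\,c_2^{2\beta+r}$. For large $n$ we have
$1/l\le c_1\epsilon_*<c_2\epsilon_*\le\epsilon_0$. The function
$\epsilon\mapsto l\epsilon^{2\beta}\mu(B(\epsilon,x))$ is non-decreasing. So, by \eqref{vol},
\begin{equation}\label{range}
c_1\epsilon_*\le\hat\epsilon\le c_2\epsilon_*\qquad\text{on the event }\{\delta_k\le c_1\epsilon_*/8\}.
\end{equation}
As $\hat\epsilon$ is a function of $\Dk$, we can apply \eqref{bv} on this event. With Lemma \ref{pilot},
\[
\E|\bar f_{\hat\epsilon}(x)-f(x)|^2\le
C\Big(\epsilon_*^{2\beta}+\frac1k+\frac1{l\epsilon_*^r}\Big)+Cl^{2d}e^{-ck\epsilon_*^2}.
\]
The first term is $O(n^{-2\beta/(2\beta+r)})$. Since $2\beta+r>2$, $k\epsilon_*^2$ grows like a positive
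power of $n$, so the second term is negligible. \qed

\bigskip
\noindent\textit{Proof of Theorem \ref{clt}}

The assumptions and Lemma \ref{pilot} give $\epsilon\to0$ and $\delta_k/\epsilon\to0$ in probability. So
Lemma \ref{local} applies with probability tending to one, and \eqref{vol} gives the first assertion.

Write $B=B(\epsilon,x)$ and $p=\int_Bf$. By \eqref{vol} and \eqref{bv}, we have $p/\mu(B)\to f(x)$,
$p\to0$ and $lp\to\infty$ in probability. Also
\[
\sqrt{l\mu(B)}\,\Big|\frac p{\mu(B)}-f(x)\Big|\le C\sqrt{l\epsilon^r}\,(\epsilon^\beta+\delta_k)
\longrightarrow0\quad\text{in probability.}
\]
Given $\Dk$, the count $l\mu(B)\fagg(x)$ is binomial with parameters $l$ and $p$. By the Berry--Esseen
theorem, the conditional distribution function of the standardised count is within
$C(lp(1-p))^{-1/2}$ of the standard normal one. Taking expectations and using Slutsky's lemma gives the
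limit law. The last assertion follows from \eqref{range}, applied with $\beta'$. \qed

\bigskip
\noindent\textit{Proof of Proposition \ref{rank}}

(a) Every $u_t$ is invariant, so $V_x$ is orthogonal to the orbit of $x$. The orbits have dimension at
least $s$ on a non-empty open set, and this set contains a point with $\dim V_x=r$.

(b) The space $V_x$ of the mixture is contained in the sum of those of the components.

(c) By the Funk--Hecke formula, the convolution of $\phi_t$ with $P_j(x)g_j(\|x\|)$ has the form
$P_j(x)g_{j,t}(\|x\|)$ for $x\ne0$, with $g_{j,t}$ smooth. So $V_x$ lies in the span of
$x,\nabla P_1(x),\dots,\nabla P_J(x)$.

(d) Spherical densities have rank one by (a). Conversely, let $r=1$. Then H1 holds for every $t_1$, and
\eqref{vi} provides a compact connected hypersurface $\Gamma$ on which every $u_t$ is constant.

Put $L_t(x)=t\log u_t(x)+\|x\|^2/2$. Its Hessian at $x$ is $1/t$ times the covariance matrix of the
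density proportional to $e^{-\|y-x\|^2/2t}f(y)$. The norm of this Hessian is at most
\[
\E\big[t^{-1}\|X-x\|^2e^{-\|X-x\|^2/2t}\big]\Big/\E\big[e^{-\|X-x\|^2/2t}\big].
\]
By dominated convergence this tends to $0$ as $t\to\infty$, uniformly on balls. On $\Gamma$, the function
$L_t$ differs from $\|x\|^2/2$ by a constant. So the restriction of $\|x\|^2$ to $\Gamma$ is a uniform
limit of affine functions. These form a finite-dimensional space, so the restriction is itself affine.
Thus $\Gamma$ lies in a sphere. Being open and closed in it, $\Gamma$ is the whole sphere. We may assume
that it has centre $0$ and radius $s$.

Let $Y$ be a spherical harmonic of degree $j\ge1$. Put
$\varphi_Y(\lambda)=\int_{S^{d-1}}\varphi(\lambda\theta)Y(\theta)d\theta$, where $\varphi$ is the
characteristic function of $X$. We have $\int u_t(s\theta)Y(\theta)d\theta=0$. By Fourier inversion and
the Funk--Hecke formula, this reads
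\[
\int_0^\infty e^{-t\lambda^2/2}\lambda^{d/2}J_{j+d/2-1}(s\lambda)\,\varphi_Y(\lambda)\,d\lambda=0,
\qquad t>0,
\]
where $J_\nu$ is the Bessel function. The Laplace transform is injective, the zeros of $J_\nu$ are
isolated, and $\varphi_Y$ is continuous. Hence $\varphi_Y\equiv0$ for all such $Y$. So $\varphi$, and
therefore $f$, is spherical. \qed

\bigskip
\noindent\textit{Proof of Theorem \ref{lower}}

We use the two-point and Fano methods; see Chapter 2 of \cite{ts:09}.

(a) Write $x=(x',x'')\in\R^{d-r+1}\times\R^{r-1}$ and $\pi(x)=(\|x'\|,x'')$. Let $\mathcal G$ be the set
of $C^\beta$ densities that are functions of $\pi$, vanish outside $\mathcal B(0,2)$ and are positive on
the closed unit ball. They have rank at most $r$, by Proposition \ref{rank}(a). With the $C^\beta$ norm,
$\mathcal G$ is a non-empty open subset of a complete metric space, so it is a Baire space. For
$N\in\mathbb N$ and a rational point $x\in\mathcal B(0,1)$ with $x'\ne0$, let
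\[
\mathcal G_{x,N}=\{f\in\mathcal G:\ \E_f|\check f_n(x)-f(x)|^2\le N\gamma_n\text{ for all }n\ge N\}.
\]
These countably many sets are closed, by Fatou's lemma. Any $f\in\mathcal G$ outside their union has the
required property. It thus suffices to show that each of them has empty interior.

Suppose that $f$ is an interior point of $\mathcal G_{x,N}$. Let $\psi\ge0$ be smooth and supported in
the unit ball of $\R^r$, with $\psi(0)=1$. For $h=n^{-1/(2\beta+r)}$ put
\[
\psi_h(y)=\psi\Big(\frac{\pi(y)-\pi(x)}h\Big)-\lambda_h\,\psi\Big(\frac{\pi(y)-\pi(x)}h-3e_1\Big),
\]
with $\lambda_h$ chosen so that $\int\psi_h=0$. The image of $\mu$ under $\pi$ has density proportional
to $z_1^{d-r}$ on $\{z_1>0\}$. So $\lambda_h\to1$, and the support of $\psi_h$ has measure $O(h^r)$. Also
$\psi_h(x)=1$ and $\|h^\beta\psi_h\|_{C^\beta}\le C$.

For a small fixed $\alpha>0$ and all large $n$, the function $f^{(n)}=f+\alpha h^\beta\psi_h$ therefore
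belongs to $\mathcal G_{x,N}$, and $\chi^2(f^{(n)},f)\le C\alpha^2/n$. If $\alpha$ is small enough, the two
laws of the sample are within $1/2$ in total variation. The risk at $x$ is then at least
$\alpha^2h^{2\beta}/16$ under one of them. This contradicts $\gamma_n=o(h^{2\beta})$.

(b) Let $p=\lceil n^{1/(2\beta+d-2)}\rceil$. Let $Y_1,\dots,Y_N$ be a basis of the spherical harmonics of
degree $p$, orthonormal for the uniform probability on $S^{d-1}$. Then $N\ge cp^{d-2}$ and
$\sum_iY_i^2\equiv N$. For $\omega\in\{-1,1\}^N$ put $Y_\omega=N^{-1/2}\sum_i\omega_iY_i$.

The vector fields $x_i\partial_j-x_j\partial_i$ preserve this space of harmonics and span the tangent
spaces of the sphere. By Bernstein's inequality for trigonometric polynomials, each of them multiplies
the supremum norm by at most $p$. So the derivatives of order $j$ of $Y_\omega$ are
$O(p^j\|Y_\omega\|_\infty)$. In particular, $\|Y_\omega\|_\infty$ is at most twice the maximum of
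$|Y_\omega|$ over a fixed set of $O(p^{d-1})$ points.

For uniformly random $\omega$, Hoeffding's inequality then gives $\|Y_\omega\|_\infty\le C\sqrt{\log p}$
with probability at least $3/4$. Also $\E\|Y_\omega\|_4^4\le3$, so $\|Y_\omega\|_4^4\le12$ with probability
at least $3/4$. At least half of all $\omega$ have both properties. A Hamming ball of radius $N/4$ has
probability at most $e^{-N/8}$. Among these $\omega$ we can thus select a set $\Xi$ of at least
$e^{N/8}/2$ points, at mutual Hamming distance at least $N/4$.

For distinct $\omega,\omega'\in\Xi$ we have $\|Y_\omega-Y_{\omega'}\|_2^2\ge1$ and
$\|Y_\omega-Y_{\omega'}\|_4^4\le192$. By the Paley--Zygmund inequality, $|Y_\omega-Y_{\omega'}|\ge1/2$ on a
proportion of the sphere that is bounded away from zero.

Let $f_*$ be a smooth, compactly supported, spherical density that is positive on
$\overline{\mathcal B(0,4)}$. Let $\zeta$ be smooth, supported in $(1,4)$ and equal to $1$ on $[2,3]$. Put
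\[
f_\omega(x)=f_*(x)+b\,\zeta(\|x\|)\,Y_\omega(x/\|x\|),\qquad b=p^{-\beta}/\sqrt{\log p},\qquad
\omega\in\Xi .
\]
For large $n$ these are densities. They have rank at most $2$, by Proposition \ref{rank}(c). The
derivatives of order $j$ of $f_\omega-f_*$ are $O(p^{j-\beta})$, so $\|f_\omega\|_{C^\beta}\le L$ by
interpolation.

There is $c>0$ such that any two of the $f_\omega$ differ by at least $b/2$ on a set of measure at least
$2c$. Hence the events $\{\mu(|\check f_n-f_\omega|\ge b/4)<c\}$, $\omega\in\Xi$, are disjoint. The
Kullback--Leibler divergence between the laws of the sample under $f_\omega$ and $f_*$ is at most
$Cnb^2\le Cp^{d-2}/\log p=o(\log\#\Xi)$. By Fano's inequality, the average over $\omega$ of the
probability, under $f_\omega$, of the event indexed by $\omega$ tends to $0$. This proves (b). \qed

\end{document}
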